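\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\va{{\bf a}}
\def\vb{{\bf b}}
\def\vt{{\bf t}}
\def\vv{{\bf v}}
\def\1{{\bf 1}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\mB{{\mathbb B}}
\def\cX{{\mathcal X}}
\def\cS{{\mathcal S}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\bd{\bar{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Local entropy breakdown without algorithmic hardness -- two binary perceptron counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

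We ask whether a breakdown of the worst case \emph{local entropy} (LE) makes a perceptron with two-valued weights and Gaussian patterns algorithmically hard. Breakdown means here that the LE stops growing with the distance on an interval, at a level below the total entropy. For the zero threshold asymmetric binary perceptron (ABP), it is predicted to occur close to the density where known solvers stop working. We prove that in other binary perceptrons it occurs at densities smaller, by an arbitrarily large factor, than those handled in polynomial time.

The first example is an ABP with threshold close to $-K$ in which half of the weights are $K$ times smaller than the rest, the overlap being the inner product of weight vectors. For large $K$, its LE breaks down near overlap one at every density in a range whose endpoints have ratio of order $K^2/\log^2K$. A polynomial time algorithm finds solutions throughout this range. The second example keeps the standard cube and replaces the half-spaces by a symmetric constraint with a large parameter $\kappa$. Its LE breaks down at small overlaps in a narrow window of densities of order $\kappa^{-4}$, while solutions are found in polynomial time up to densities of order $\kappa^{-2}$. Neither result uses a replica or complexity assumption, and neither concerns the standard zero threshold ABP itself.

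\vspace*{0.25in} \noindent {\bf Index Terms: Binary perceptrons; Local entropy; Computational gaps; Condensation}.

\section{Introduction}

A perceptron stores $m$ random patterns in $n$ weights by satisfying one constraint per pattern. The first question about it is its capacity $\alpha_c$, the largest density $\alpha=m/n$ at which the constraints can be met. For binary weights and zero threshold half-space constraints, Krauth and M\'ezard \cite{KM89} predicted $\alpha_c\approx0.833$; see \cite{DS19,Huang24,Shmalo26} for the rigorous work on this value.

The second question is up to which density solutions can be found efficiently. Typical solutions say little about it, since they are isolated even at densities where fast algorithms succeed (see \cite{HK14} for the prediction and \cite{PX21,ALS21,GL26} for proofs). Attention has therefore moved to rare dense clusters of solutions, and to the \emph{local entropy} (LE), which measures the largest of them at each distance. This paper examines how much a breakdown of the LE can tell about algorithms.

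\section{LE and algorithmic hardness}

Let $\alpha_{alg}$ be the supremum of the densities at which some randomized polynomial time algorithm finds a solution with probability tending to one. The \emph{LE criterion} estimates $\alpha_{alg}$ by the first density at which the LE breaks down. It makes two assertions: the problem is easy before the breakdown, and it is hard once the breakdown occurs. We are concerned with the second.

\subsection{The LE criterion -- related prior work}

Baldassi, Ingrosso, Lucibello, Saglietti, and Zecchina introduced the LE in \cite{Bald15}. Its worst case form, in which one maximizes over all reference configurations, comes from \cite{Bald16}. Their replica calculation for the zero threshold asymmetric binary perceptron (ABP) has a transition at $\alpha\approx0.77$, where the multiplier conjugate to the overlap reaches zero. Stojnic \cite{Sto25} obtained the same transition, in the interval $(0.77,0.78)$, from the second level of a large deviation version of fully lifted random duality theory. He observed that it agrees with the range $0.75$--$0.77$ reached by solvers, and suggested that the LE reflects the computational gap. He also proposed the same analysis for other weight sets, other constraints, and other optimization problems. Our examples limit what such extensions can deliver.

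For the symmetric binary perceptron, the criterion was studied in \cite{Bald20,BAKZ23}. At small density, Barbier, El Alaoui, Krzakala, and Zdeborov\'a \cite{BAKZ23} found LE thresholds of the same order as the overlap gap property (OGP) bound of \cite{GKPX22}. They left open whether the LE is indicative of hardness in that model. Several theorems support the broader picture. Efficient algorithms can find large connected clusters \cite{ALS22}, stable algorithms cannot reliably find isolated solutions \cite{GHLS26}, and the reach of Lipschitz algorithms is tied to densely branching trees of solutions \cite{HSS26}. For the zero threshold ABP, Zhang and Sun \cite{ZS26} place the threshold of algorithms with Lipschitz approximations at about $0.7624$. This is slightly below the predicted breakdown, and so it is compatible with the assertion that a breakdown implies hardness.

Other geometric criteria are known to have exceptions. Li and Schramm \cite{LS24} showed that a shortest path problem has the OGP although it is easy. Search algorithms can pass the clustering transition in sparse constraint satisfaction problems \cite{ZK07}. We know of no earlier binary perceptron for which both an LE breakdown and polynomial time solvability have been proved at the same density.

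\subsection{The LE criterion -- our contributions}

We construct two such families. Each has independent standard Gaussian patterns and changes one ingredient of the ABP.

\textbf{\emph{(i)}} \emph{Two weight magnitudes} (Theorem \ref{thm:one}). The constraints are half-spaces with threshold close to $-K$, and half of the weights are $K$ times smaller than the others. This model belongs to the class of feasibility problems considered in \cite{Sto25}. We measure density by a parameter $\lambda$ in which the capacity is at most $1$. There is an absolute constant $\lambda_0>0$ such that, for large $K$ and every
\[
160\,K^{-2}\log^2K\leq\lambda\leq\lambda_0,
\]
the LE breaks down and a solution can be found in polynomial time. As in \cite{Bald16,Sto25}, the breakdown occurs at overlaps close to one.

\textbf{\emph{(ii)}} \emph{The standard cube} (Theorem \ref{thm:two}). The weights and the distance are the usual ones. Each constraint forbids the band $w<|\g^T\x|<\kappa$, for a specified $w=w(\kappa)$. For large $\kappa$, the LE breaks down at densities of order $\kappa^{-4}$, while $\alpha_{alg}$ and $\alpha_c$ are both of order $\kappa^{-2}$. The breakdown thus occurs at the order of the \emph{square} of the algorithmic threshold.

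In both cases the LE is governed by the largest clusters, and the algorithm has no need to find them. It follows that no bound of the form ``$\alpha_{alg}$ is at most a constant times the first breakdown density'' holds in either family.

\subsubsection{Scope and sources of the methods}

In the first example the overlap is the inner product of the weight vectors, so small weights contribute less to it. We make no claim about the unweighted Hamming distance there. In the second example, both the interval of overlaps and the window of densities are short. The numerical agreement observed in \cite{Bald16,Sto25} for the zero threshold ABP is not contradicted, but an explanation of it must use more than the breakdown alone.

Our algorithm is a linear program followed by Lovett--Meka rounding \cite{LM15}, as in Li, Schramm, and Zhou \cite{LSZ24}; we only adapt it to unequal thresholds. The count of tuples in Section \ref{sec:one} is a first moment calculation of the multi-OGP type \cite{GKPX22,LSZ24}. The estimate for adding one constraint in Lemma \ref{lem:boost} is of the kind developed in \cite{Tal11,Xu21,NS23}. Section \ref{sec:two} uses the relation between planting and condensation, familiar from sparse problems \cite{ACO08,CKPZ18}. It also uses a scan statistic like those in submatrix detection \cite{BMVVX18}, and a limit theorem from \cite{BKMMZ19}.

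\section{Mathematical setup and LE breakdown}

Let $G\in\mR^{m\times n}$, $m=\lfloor\alpha n\rfloor$, have independent standard normal entries and rows $\g_1,\dots,\g_m$. The weight set is
\[
\cX=\prod_{i=1}^n\{-\sigma_i,\sigma_i\},\qquad \sum_{i=1}^n\sigma_i^2=1,
\]
where the numbers $n\sigma_i^2$ lie between two positive constants. The standard cube is $\mB^n=\{\pm n^{-1/2}\}^n$. For a set $U\subseteq\mR$, the solutions and their number are
\[
\cS=\{\x\in\cX:\ \g_j^T\x\in U\mbox{ for all }j\},\qquad Z=|\cS|.
\]
The ABP with threshold $\kappa$ has $U=[\kappa,\infty)$. All parameters are fixed as $n\to\infty$, and whp means with probability tending to one. Algorithms may be randomized and use real arithmetic. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $H$ for the binary entropy in nats, and $t_+=\max(t,0)$.

For an overlap $\bd\in(0,1)$, the worst case LE of \cite{Bald16,Sto25} at size $n$ is
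\begin{equation}\label{eq:le}
S_l(\bd)=\frac1n\log\max_{\bar\x\in\cX}\Big|\big\{\x\in\cS:\ \bd\leq\bar\x^T\x<\bd+2\max_i\sigma_i^2\big\}\Big|.
\end{equation}
On $\mB^n$, the window in (\ref{eq:le}) contains exactly one attainable overlap. It is convenient to work with the caps
\[
\cC(\bar\x,\bd)=\{\x\in\cS:\ \bar\x^T\x\geq\bd\},\qquad M(\bd)=\max_{\bar\x\in\cX}|\cC(\bar\x,\bd)|.
\]

\begin{lemma}\label{lem:cap}
For every $G$ and every $\bd\in(0,1)$, one has $M(\bd)/(n+1)\leq e^{nS_l(\bd)}\leq M(\bd)$.
\end{lemma}
\begin{proof}
The upper bound is clear. For the lower bound, let $\bar\x$ attain $M(\bd)$ and flip its coordinates one at a time until it becomes $-\bar\x$. The overlap with any $\x\in\cC(\bar\x,\bd)$ goes from at least $\bd$ to at most $-\bd$, in steps of size at most $2\max_i\sigma_i^2$. So each such $\x$ lies in the window of at least one of these $n+1$ references.
\end{proof}

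Up to $O(\log n/n)$, the LE therefore cannot decrease as the overlap decreases. In particular, it cannot dip or vanish between two positive branches. In \cite{Bald16,Sto25}, the breakdown is detected when the overlap multiplier, which is the slope of the curve up to sign, vanishes before the curve has reached the total entropy. By Lemma \ref{lem:cap}, the strongest form this can take is a flat piece.

\begin{definition}
Let $0<\bd_1<\bd_2<1$. The LE \emph{breaks down} on $[\bd_1,\bd_2]$ if there is $c>0$ such that whp, for all $\bd,\bd'\in[\bd_1,\bd_2]$,
\[
|S_l(\bd)-S_l(\bd')|\leq\frac{2\log n}{n}\qquad\mbox{and}\qquad c\leq S_l(\bd)\leq\frac1n\log Z-c.
\]
\end{definition}

By Lemma \ref{lem:cap}, it suffices to find $c>0$ such that whp
\begin{equation}\label{eq:suff}
M(\bd_2)\geq cM(\bd_1)\qquad\mbox{and}\qquad e^{cn}\leq M(\bd_1)\leq e^{-cn}Z.
\end{equation}

\section{Counting and finding solutions}

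\subsection{Symmetric constraints}

Let $V=-V\subseteq\mR$ have Gaussian measure $p>0$, and let $g,g'$ be standard normals with correlation $q$. The Hermite expansion of the indicator of $V$ gives
\begin{equation}\label{eq:xi}
\xi_V(q)\triangleq\frac{\mP(g\in V,\ g'\in V)}{p^2}=1+\sum_{k=2,4,\dots}c_k^2q^k,\qquad c_2^2=\frac{(\mE[g^2\mid g\in V]-1)^2}{2},\qquad\xi_V(1)=\frac1p.
\end{equation}

\begin{lemma}\label{lem:second}
Let $V_1,\dots,V_m$ be symmetric sets with Gaussian measures $p_j$, and suppose that $\Sigma=\sum_j(1/p_j-1)\leq n/4$. Let $X$ be the number of $\x\in\mB^n$ with $\g_j^T\x\in V_j$ for all $j$. Then
\[
\mE X\geq2^ne^{-\Sigma},\qquad\mE X^2\leq\sqrt2\,(\mE X)^2,\qquad\mP(X\geq\mE X/2)\geq1/6.
\]
\end{lemma}
\begin{proof}
The first bound follows from $\log(1/p_j)\leq1/p_j-1$. By (\ref{eq:xi}), $\xi_{V_j}(q)\leq1+q^2(1/p_j-1)$. Hence $\mE X^2/(\mE X)^2\leq\mE e^{nq^2/4}$, where $q$ is the overlap of two independent uniform points of $\mB^n$. Since $\sqrt n\,q$ is subgaussian with variance proxy one, this is at most $\sqrt2$. The last bound follows from the Paley--Zygmund inequality.
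\end{proof}

\subsection{From subexponential to high probability}

\begin{lemma}\label{lem:boost}
Suppose that $U$ contains a half-line $[\kappa,\infty)$. Allow the rows of $G$ to be i.i.d.\ from any law whose density with respect to the standard Gaussian law is bounded by a constant. Let $\mathcal T$ be a deterministic family of subsets of $\cX$, and set
\[
F=\frac1n\log\max_{T\in\mathcal T}|T\cap\cS|.
\]
If $s>0$ and $\mP(F\geq s)\geq e^{-o(n)}$ along a sequence of $n$, then for every $\eta>0$ one has $F\geq s-\eta$ whp along that sequence.
\end{lemma}
\begin{proof}
We may assume $\eta\leq s/12$. Constants in this proof may depend on all fixed parameters.

\emph{One row.} Fix $T\subseteq\cX$ with $|T|\geq e^{sn/2}$. Let $f$ be the fraction of $T$ that satisfies the constraint of a fresh row $\g$, taken at first to be standard Gaussian. Choose $d\in(0,1/2)$ with $H(d)=s/4$. Draw $L$ independent uniform points of $T$, where $2\leq L\leq e^{sn/12}$. The probability that two of them differ in at most $dn$ coordinates is at most $L^2e^{-sn/4}\leq1/L$. Otherwise all their overlaps are at most $1-\beta$, for a constant $\beta\in(0,1)$. By Slepian's inequality, the probability that all of them violate the constraint is then at most
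\[
\mP\Big(\sqrt{1-\beta}\,g_0+\sqrt\beta\max_{1\leq i\leq L}g_i<\kappa\Big)
\leq\Phi\big(\sqrt{\log L}\big)^L+\mP\Big(\sqrt{1-\beta}\,g_0<\kappa-\sqrt{\beta\log L}\Big)\leq CL^{-\beta/4},
\]
where the $g_i$ are independent standard normals. Thus $\mE(1-f)^L\leq(C+1)L^{-\beta/4}$. Since $(1-1/L)^L\geq1/4$, we get $\mP(f\leq1/L)\leq4(C+1)L^{-\beta/4}$. A bounded density changes only the constant. Therefore $W=\min(\log(1/f),\eta n)$ satisfies $\mE e^{c'W}\leq C'$, with constants $c'>0$ and $C'\geq1$ independent of $T$.

\emph{Several rows.} For a set $I$ of rows, let $F_I$ be the value of $F$ after deleting them. Condition on the other rows, suppose that $F_I\geq s$, and fix a set of solutions attaining $F_I$. Restore the rows of $I$ one by one, and stop if the logarithm of the size of this set has dropped by $\eta n$ or more. Before that time the one row estimate applies. Markov's inequality for the sum of the truncated losses gives
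\begin{equation}\label{eq:restore}
\mP(F_I\geq s,\ F<s-\eta)\leq(C')^{|I|}e^{-c'\eta n}.
\end{equation}

\emph{Few deletions suffice.} The variable $\min\{|I|:F_I\geq s\}$ is finite, and it changes by at most one when a row is changed. It equals zero with probability at least $e^{-o(n)}$. By McDiarmid's inequality its mean is $o(n)$, and it is at most some $k_n=o(n)$ whp. Summing (\ref{eq:restore}) over the $e^{o(n)}$ sets of size at most $k_n$ completes the proof.
\end{proof}

\subsection{An algorithm for unequal thresholds}

We use two known results. The first is Gordon's comparison \cite{Gordon88}, in the form of \cite{TOH15}. For fixed $\vv\in\mR^m$ and independent standard Gaussian vectors $\g\in\mR^m$, $\h\in\mR^n$,
\begin{equation}\label{eq:gordon}
\mP\Big(\min_{\y}\max_{\x\in\mB^n}\y^T(G\x-\vv)<0\Big)\leq2\,\mP\Big(\min_{\y}\max_{\x\in\mB^n}\big(\h^T\x+\y^T(\g-\vv)\big)\leq0\Big),
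\end{equation}
where $\y$ ranges over the nonnegative unit vectors.

The second is the partial coloring theorem of Lovett and Meka \cite{LM15}. Let $\z\in[-1,1]^k$ and ${\bf u}_1,\dots,{\bf u}_m\in\mR^k$, let $\gamma_j\geq0$ satisfy $\sum_je^{-\gamma_j^2/16}\leq k/16$, and let $\zeta>0$ be small. An algorithm running in time polynomial in $k$, $m$, and $1/\zeta$ finds, with probability at least $0.1$, a point $\z'\in[-1,1]^k$ with two properties. First, $|{\bf u}_j^T(\z'-\z)|\leq\gamma_j\|{\bf u}_j\|_2$ for all $j$. Second, $|z'_i|\geq1-\zeta$ for at least $k/2$ indices $i$.

Set $\omega(t)=e^{-2t}$ for $t\geq0$ and $\omega(t)=1+t^2$ for $t<0$.

\begin{lemma}\label{lem:alg}
There is an absolute constant $c_0>0$ and a polynomial time algorithm with the following property. Let $m=O(n)$, and let the deterministic vector $\vt\in\mR^m$ satisfy $\sum_j\omega(t_j)\leq c_0n$. Then whp, uniformly in $\vt$, the algorithm finds $\x\in\mB^n$ with $G\x\geq-\vt$.
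\end{lemma}
\begin{proof}
The constants $C_1,C_2,C_3$ below are absolute, and we take $c_0\leq1/16$.

\emph{Rounding.} Whp, every row restricted to every set of $k\geq1$ coordinates has squared norm at most $20k\log(en/k)$. Indeed, $\mE e^{\chi_k^2/4}=2^{k/2}$, so a union bound gives failure probability at most $m\sum_{k=1}^n(en/k)^{-3k}=o(1)$.

Start from any $\z\in[-1,1]^n$, and call a coordinate free if $|z_i|<1-1/n$. While there are $k\geq1$ free coordinates, apply the partial coloring theorem to them, with the restricted rows, $\zeta=1/n$, and
\[
\gamma_j^2=16\big(2(t_j)_++\log(n/k)\big).
\]
Its hypothesis holds because $e^{-2t_+}\leq\omega(t)$. Success can be checked, so each round can be repeated to make failure negligible. A round changes $\g_j^T\z/\sqrt n$ by at most
\[
C_1\sqrt{1+(t_j)_+}\,\sqrt{k/n}\,\log(en/k),
\]
and it at least halves $k$. At the end, replace each coordinate by its sign, which changes $\g_j^T\z/\sqrt n$ by $O(n^{-1/2})$. Summing over the rounds, we obtain $\x\in\mB^n$ with
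\begin{equation}\label{eq:round}
\big|\g_j^T\x-\g_j^T\z/\sqrt n\big|\leq C_2+(t_j)_+/2\qquad\mbox{for all }j.
\end{equation}

\emph{The starting point.} Put $v_j=-t_j+(t_j)_+/2+C_2+1$, and consider the linear program
\[
\z\in[-1,1]^n,\qquad G\z/\sqrt n\geq\vv.
\]
If it is infeasible, separation gives a nonnegative unit vector $\y$ with $\max_{\x\in\mB^n}\y^T(G\x-\vv)<0$. By (\ref{eq:gordon}), this has probability at most
\[
2\,\mP\big(\|\h\|_1/\sqrt n\leq\|(\vv-\g)_+\|_2\big).
\]
Gaussian tails give $\mE(v_j-g_j)_+^2\leq C_3\omega(t_j)$. So $\|(\vv-\g)_+\|_2$ has mean at most $\sqrt{C_3c_0n}$. It has variance at most one, being a $1$-Lipschitz function of $\g$. Also $\|\h\|_1/n\to\sqrt{2/\pi}$ in probability. If $C_3c_0\leq1/4$, the program is therefore feasible whp. In polynomial time we find a point of $[-1,1]^n$ satisfying its inequalities to within one. Rounding this point and applying (\ref{eq:round}) gives $G\x\geq-\vt$.
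\end{proof}

\section{First example -- ABP with two weight magnitudes}
\label{sec:one}

Let $K$ be large and $n=2N$. Take
\begin{equation}\label{eq:model1}
\cX=\left\{\frac{(\va,\ \vb/K)}{\sqrt{1+K^{-2}}}:\ \va,\vb\in\mB^N\right\},\qquad U=[\kappa,\infty),\qquad\kappa=-\frac{K}{\sqrt{1+K^{-2}}}.
\end{equation}
Put $\rho=\phi(K)/K$ and write the density as $\alpha=\lambda/(2\rho)$, so that $m=\lfloor\lambda N/\rho\rfloor$. Since $\kappa^2=K^2-1+o(1)$, we have $\Phi(\kappa)/\rho\to\sqrt e>1.64$ as $K\to\infty$. Let $\lambda_0=\min(c_0/5,10^{-3})$. Throughout this section,
\begin{equation}\label{eq:par1}
\frac{160\log^2K}{K^2}\leq\lambda\leq\lambda_0,\qquad\epsilon=\frac{10\log K}{K^2},\qquad d\in(0,1/2)\mbox{ solves }H(d)=\frac\lambda4.
\end{equation}
Then $H(2\epsilon)\leq2\epsilon\log(e/(2\epsilon))\leq40K^{-2}\log^2K\leq\lambda/4$, and so $d\geq2\epsilon$.

Split $G=[G_1\ G_2]$ into two $m\times N$ blocks. The point with halves $\va,\vb$ is a solution exactly when
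\begin{equation}\label{eq:split}
G_2\vb\geq-\vt(\va),\qquad\vt(\va)\triangleq K(K\1+G_1\va).
\end{equation}
For fixed $\va$, the coordinates of $\vt(\va)$ are independent, each with density
\begin{equation}\label{eq:dens}
K^{-1}\phi(K-t/K)=\rho\,e^{t-t^2/(2K^2)}\leq\rho\,e^t.
\end{equation}

\subsection{Finding a solution}
\label{sec:find}

Fix any $\va$ in advance. By (\ref{eq:dens}),
\[
\mE\sum_j\omega(t_j(\va))\leq\lambda N\int_{\mR}e^t\omega(t)\,dt=4\lambda N.
\]
By the law of large numbers, the sum is at most $5\lambda N\leq c_0N$ whp. Since $G_2$ is independent of $\vt(\va)$, Lemma \ref{lem:alg} finds a $\vb$ satisfying (\ref{eq:split}) whp.

\subsection{Large tight clusters}

Let $V=[-K+4/K,\ K-4/K]$ and let $p_0$ be its Gaussian measure. By (\ref{eq:dens}), $1-p_0\leq2e^4\rho$. As $\lambda\leq10^{-3}$, this gives $m(1/p_0-1)\leq N/4$. Let $X$ count the $\va\in\mB^N$ with $G_1\va\in V^m$. Every such $\va$ has $\vt(\va)\geq4\cdot\1$. Call it \emph{deep} if in addition
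\[
\sum_j\psi(t_j(\va))\leq\frac{\lambda N}{4},\qquad\mbox{where}\quad\psi(t)\triangleq\frac{1}{1-2\Phi(-t)}-1.
\]
For $t\geq4$ we have $\psi(t)\leq3\Phi(-t)\leq\phi(t)$. Conditionally on $G_1\va\in V^m$, the above sum therefore has mean at most
\[
\frac{\lambda N}{p_0}\int_4^\infty e^t\phi(t)\,dt=\frac{\lambda N}{p_0}\sqrt e\,\Phi(-3)\leq\frac{\lambda N}{8}.
\]
So the number $X'$ of deep points satisfies $\mE X'\geq\mE X/2$. By Lemma \ref{lem:second}, $\mE(X')^2\leq\sqrt2(\mE X)^2$ and $\mE X\geq2^Ne^{-N/4}$. The Paley--Zygmund inequality gives $X'\geq\frac142^Ne^{-N/4}$ with probability bounded away from zero.

Now condition on $G_1$. For a deep $\va$, apply Lemma \ref{lem:second} to $G_2$ and the sets $[-t_j(\va),t_j(\va)]$. With probability at least $1/6$, at least $\frac122^Ne^{-\lambda N/4}$ vectors $\vb$ satisfy (\ref{eq:split}). Hence, with probability at least $1/12$, this happens for at least a twelfth of the deep points. Two points with the same $\va$ have overlap at least $1-2K^{-2}\geq1-\epsilon$. So with probability bounded away from zero,
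\[
M(1-\epsilon)\geq\tfrac122^Ne^{-\lambda N/4}\qquad\mbox{and}\qquad Z\geq\tfrac1{96}4^Ne^{-(1+\lambda)N/4}.
\]
Apply Lemma \ref{lem:boost} once to the family of sets $\{\x\in\cX:\bar\x^T\x\geq1-\epsilon\}$, $\bar\x\in\cX$, and once to the single set $\cX$. Whp,
\begin{equation}\label{eq:low1}
M(1-\epsilon)\geq2^Ne^{-\lambda N/2}\qquad\mbox{and}\qquad Z\geq4^Ne^{-0.3N}.
\end{equation}

\subsection{Wider clusters are smaller}

If $\bar\x^T\x\geq1-d$, the first halves of $\x$ and $\bar\x$ differ in at most $(1+K^{-2})dN/2\leq dN$ coordinates. Consequently,
\begin{equation}\label{eq:triv}
M(1-d)\leq2^Ne^{NH(d)}=2^Ne^{\lambda N/4}.
\end{equation}

Call two points \emph{close} if their overlap is at least $1-\epsilon$. Let $r=\lceil4/\lambda\rceil$, so that $r\leq K^2$. Call an $r$-tuple of points of $\cX$ \emph{spread} if no two of its members are close and all of them have overlap at least $1-d$ with a common $\bar\x\in\cX$. Choosing the first half of $\bar\x$ and then the $r$ members, we see that the number of spread tuples is at most
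\[
2^N\big(2^Ne^{\lambda N/4}\big)^r\leq2^{rN}e^{r\lambda N/2}.
\]

If $\x$ and $\x'$ are not close, then $\|\x+\x'\|_2^2\leq4-2\epsilon$. The probability that both violate a given constraint is thus at most
\[
\mP\big(\g^T(\x+\x')<2\kappa\big)\leq\Phi\big(\kappa\sqrt{1+\epsilon/2}\big)\leq\Phi(\kappa)e^{-\kappa^2\epsilon/4}\leq\Phi(\kappa)K^{-2.4}.
\]
The middle step uses that $e^{u^2/2}\Phi(-u)$ decreases for $u>0$. By Bonferroni's inequality, a given constraint is violated by some member of a spread tuple with probability at least
\[
r\Phi(\kappa)\big(1-rK^{-2.4}\big)\geq1.6\,r\rho.
\]
For large $N$, a spread tuple therefore consists of solutions with probability at most $e^{-1.5r\lambda N}$. By Markov's inequality, whp there are at most $n2^{rN}e^{-r\lambda N}$ spread tuples of solutions.

On this event, let $T$ be any subset of any cap $\cC(\bar\x,1-d)$. If at most a fraction $r^{-2}$ of the pairs in $T\times T$ are close, then at least half of the tuples in $T^r$ are spread. In that case
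\begin{equation}\label{eq:dip}
|T|\leq2n\,2^Ne^{-\lambda N}.
\end{equation}
This is exponentially smaller than the tight cluster in (\ref{eq:low1}). The entropy of spread out clusters thus strictly drops, in the spirit of the non-monotonicity considered in \cite{Bald20}. The following theorem collects the results of this section.

\begin{theorem}\label{thm:one}
There are absolute constants $\lambda_0>0$ and $K_0$ such that the following holds for $K\geq K_0$. Consider the perceptron (\ref{eq:model1}) at density $\alpha=\lambda K/(2\phi(K))$, with $\lambda$, $\epsilon$, and $d$ as in (\ref{eq:par1}).
\begin{enumerate}
\item[(i)] The LE breaks down on $[1-d,1-\epsilon]$. On this interval, whp $S_l(\bd)\leq\frac1n\log Z-0.19$.
\item[(ii)] A polynomial time algorithm finds a solution whp.
\end{enumerate}
For $\lambda\geq1$, whp there are no solutions.
\end{theorem}
\begin{proof}
Let $T$ be a cap attaining $M(1-d)$. By (\ref{eq:low1}), whp it is too large to satisfy (\ref{eq:dip}). So more than a fraction $r^{-2}$ of its pairs are close, and some $\x\in T$ is close to at least $|T|/r^2$ members of $T$. Taking $\x$ as the reference gives
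\[
M(1-\epsilon)\geq M(1-d)/r^2.
\]
By (\ref{eq:low1}) and (\ref{eq:triv}), $M(1-d)$ is exponentially large and
\[
\frac1n\log\frac{Z}{M(1-d)}\geq\frac12\Big(\log2-0.3-\frac\lambda4\Big)>0.19.
\]
This verifies (\ref{eq:suff}) and proves (i). Part (ii) was shown in Section \ref{sec:find}. Finally, $\mE Z\leq4^Ne^{-m\Phi(\kappa)}\to0$ for $\lambda\geq1$.
\end{proof}

\section{Second example -- the standard cube}
\label{sec:two}

Let $\kappa$ be large, let $\theta=10^{-3}$, and let $g$ be a standard normal. Take
\begin{equation}\label{eq:model2}
\cX=\mB^n,\qquad U=\{t:|t|\leq w\}\cup\{t:|t|\geq\kappa\},\qquad\mbox{with $w$ chosen so that}\quad\mP\big(|g|\geq\kappa\ \big|\ g\in U\big)=\theta.
\end{equation}
The two parts of $U$ are the two symmetric constraints studied in \cite{APZ19}. The Gaussian measure of $U$ is $p=2\Phi(-\kappa)/\theta$. As $\kappa\to\infty$, we have $w\to0$ and $\log(1/p)=(\frac12+o(1))\kappa^2$. Set
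\[
s(\alpha)=\log2+\alpha\log p,\qquad\alpha_1=4\cdot10^5\kappa^{-4},\qquad\bd_2=10^{-4}\kappa^{-2}.
\]
Then $e^{ns(\alpha)}\leq\mE Z\leq e^{ns(\alpha)}/p$, and $s(\alpha)\geq1/2$ for $\alpha\leq\alpha_1$.

We will locate a condensation density $\alpha_*<\alpha_1$. Just below it, one cluster has nearly the total entropy, but still exponentially fewer elements than $\cS$. Pairs of solutions at intermediate overlaps are too rare to form anything larger, and this produces the flat piece.

\subsection{Pairs of solutions}

Write $\xi=\xi_U$. Let $P(q)$ be the probability that two independent uniform points of $\mB^n$ have overlap $q$. By Hoeffding's inequality, $P(q)\leq e^{-nq^2/2}$. Put $\Gamma(q)=P(q)\xi(q)^m$. The expected number of ordered pairs of solutions with overlap $q$ is $(\mE Z)^2\Gamma(q)$.

\begin{lemma}\label{lem:pairs}
Let $\kappa$ be large. If $\alpha\leq\kappa^{-4}/16$, then $\Gamma(q)\leq1$ for all $q$. If $\alpha\leq\alpha_1$, then $\Gamma(q)\leq e^{-nq^2/4}$ for $|q|\leq\bd_2$.
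\end{lemma}
\begin{proof}
Let $\tau=|q|/(1+|q|)$. The density of two standard normals with correlation $q$, divided by the product of their marginal densities, is
\[
\frac{1}{\sqrt{1-q^2}}\exp\left(\frac{2quv-q^2(u^2+v^2)}{2(1-q^2)}\right)\leq\frac{e^{\tau(u^2+v^2)/2}}{\sqrt{1-q^2}}.
\]
Given $g\in U$, the variable $g^2/2$ is stochastically dominated by $\kappa^2/2$ plus a standard exponential. This again follows from the monotonicity of $e^{u^2/2}\Phi(-u)$. So $\mE[e^{\tau g^2/2}\mid g\in U]\leq(1+|q|)e^{|q|\kappa^2/2}$, and
\[
\xi(q)\leq3e^{|q|\kappa^2}\qquad\mbox{for }|q|\leq1/2.
\]
For $|q|\geq1/2$ we use $\xi(q)\leq1/p\leq e^{\kappa^2}$. Together, these bounds give $\log\xi(q)\leq4\kappa^4q^2$ for $|q|\geq\kappa^{-2}$.

They also give $\xi(\kappa^{-2})-1\leq8$. Since the coefficients in (\ref{eq:xi}) are nonnegative, for $|q|\leq\kappa^{-2}$ we obtain
\[
\xi(q)-1\leq8\kappa^4q^2\qquad\mbox{and}\qquad\xi(q)-1\leq c_2^2q^2+8\kappa^8q^4.
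\]
Thus $\log\xi(q)\leq8\kappa^4q^2$ for all $q$, which proves the first assertion. For the second, $\mE[g^2\mid g\in U]=\theta\kappa^2+O(1)$, so $\alpha_1c_2^2\to0.2$ as $\kappa\to\infty$. Also $8\alpha_1\kappa^8\bd_2^2=0.032$. Hence $\alpha_1\log\xi(q)\leq q^2/4$ for $|q|\leq\bd_2$.
\end{proof}

\subsection{The condensation density}

The \emph{planted} law $\mQ$ is obtained by drawing $\x^*$ uniformly from $\mB^n$, and then drawing independent Gaussian rows conditioned on $\g_j^T\x^*\in U$. We keep $\mP$ and $\mE$ for the original model. Under $\mQ$, the matrix $G$ has density $Z/\mE Z$ with respect to $\mP$. More generally, for any set $\mathcal A$ of pairs $(G,\x)$,
\begin{equation}\label{eq:plant}
\mE\,|\{\x\in\cS:(G,\x)\in\mathcal A\}|=\mE Z\cdot\mQ\big((G,\x^*)\in\mathcal A\big).
\end{equation}
Let $D_m=\mE_{\mQ}\log(Z/\mE Z)$ be the Kullback--Leibler divergence between the two laws of $G$. For any event $\cE$ determined by $G$ and independent auxiliary randomness, the data processing inequality gives
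\begin{equation}\label{eq:kl}
\mQ(\cE)\log\frac1{\mP(\cE)}\leq D_m+\log2.
\end{equation}

We need the following special case of the replica formula of Barbier, Krzakala, Macris, Miolane, and Zdeborov\'a \cite[Theorem 1]{BKMMZ19}, for integer valued outputs without additive noise. Let $\x^*$ be uniform on $\mB^n$, and let $\tilde G$ be an independent standard Gaussian matrix with $\tilde m$ rows, where $\tilde m/n$ has a finite positive limit. Let
\[
Y_j=\varphi(\tilde\g_j^T\x^*,B_j)\in\{0,1\},
\]
where the $B_j$ are i.i.d.\ and independent of $(\x^*,\tilde G)$, and $\varphi$ is almost everywhere continuous in its first argument. Then the conditional Shannon entropy of $Y$ given $\tilde G$, divided by $n$, converges.

\begin{lemma}\label{lem:limit}
The limit $\cD(\alpha)=\lim_{n\to\infty}D_{\lfloor\alpha n\rfloor}/n$ exists. It is continuous and nondecreasing in $\alpha$.
\end{lemma}
\begin{proof}
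Given $\x^*$, one planted row has divergence $\log(1/p)$ from the Gaussian law. The chain rule and convexity of the divergence give
\begin{equation}\label{eq:lip}
0\leq D_{m+1}-D_m\leq\log(1/p).
\end{equation}
So only the existence of the limit needs proof.

Fix $\eta\in(0,1/2)$. Apply the quoted result with $\tilde m=\lfloor\alpha n/(\eta p)\rfloor$, Bernoulli$(\eta)$ variables $B_j$, and $\varphi(t,B)=B\,\1\{t\in U\}$. The $Y_j$ are i.i.d.\ Bernoulli$(\eta p)$ and are independent of $\x^*$. Hence the mutual information $I(\tilde G;Y)$, divided by $n$, converges.

This mutual information is the mean divergence of the law of $\tilde G$ given $Y$ from the Gaussian law. Given $Y$ and $\x^*$, the rows are independent. The $L=\sum_jY_j$ rows with $Y_j=1$ are planted rows. Each other row has density $(1-\eta\1\{\g^T\x^*\in U\})/(1-\eta p)$. Its divergence is at most the variance of this density, which is at most $4\eta^2p$. The chain rule and convexity now give
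\[
\mE D_L\leq I(\tilde G;Y)\leq\mE D_L+4\eta\alpha n.
\]
By (\ref{eq:lip}), $\mE D_L=D_{\lfloor\alpha n\rfloor}+O(\sqrt n)$. So the upper and lower limits of $D_{\lfloor\alpha n\rfloor}/n$ differ by at most $4\eta\alpha$, and $\eta$ is arbitrary.
\end{proof}

Define $\alpha_*=\sup\{\alpha:\cD(\alpha)=0\}$. We will twice use the Chernoff bound
\begin{equation}\label{eq:chi}
\mP\big(\chi_\ell^2\geq(1+\tau)\ell\big)\leq e^{-\ell\tau^2/8},\qquad0\leq\tau\leq1.
\end{equation}

\begin{lemma}\label{lem:star}
For large $\kappa$, one has $\kappa^{-4}/16\leq\alpha_*<\alpha_1$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $D_m\leq\log\sum_q\Gamma(q)$. For $\alpha\leq\kappa^{-4}/16$, this is at most $\log(n+1)$ by Lemma \ref{lem:pairs}. This proves the lower bound.

Now take $\alpha=\alpha_1$, $k=\lfloor\theta m/2\rfloor$, and $\tau=\alpha_1\theta\kappa^2/3\leq1$. Let $\cE$ be the event that some $\vv\in\{0,\pm1\}^m$ with exactly $k$ nonzero entries satisfies
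\[
\|G^T\vv\|_2^2/k\geq(1+\tau)n.
\]
Under $\mQ$, whp at least $k$ rows have $|\g_j^T\x^*|\geq\kappa$. On the first $k$ of them, let $v_j$ be the sign of $\g_j^T\x^*$. The component of $G^T\vv/\sqrt k$ along $\x^*$ has square at least $k\kappa^2=(1.5\tau+o(1))n$. The orthogonal component is a standard Gaussian vector in dimension $n-1$. So $\mQ(\cE)\to1$.

Under $\mP$, a union bound and (\ref{eq:chi}) give
\[
\frac1n\log\mP(\cE)\leq\frac{\alpha_1\theta}{2}\log\frac{4e}{\theta}-\frac{\tau^2}{8}+o(1)\leq(1860-2222)\kappa^{-4}+o(1).
\]
By (\ref{eq:kl}), $\cD(\alpha_1)>0$. Continuity of $\cD$ gives $\alpha_*<\alpha_1$.
\end{proof}

\subsection{Clusters below condensation}

\begin{lemma}\label{lem:large}
Let $0<\alpha<\alpha_*$ and $\eta>0$. Whp, $Z\geq e^{n(s(\alpha)-\eta)}$ and $M(\bd_2)\geq e^{n(s(\alpha_*)-\eta)}$.
\end{lemma}
\begin{proof}
Here $D_m=o(n)$. By (\ref{eq:kl}), an event about $G$ whose $\mQ$-probability is bounded away from zero has $\mP$-probability $e^{-o(n)}$. The event $Z\geq\mE Z/2$ has $\mQ$-probability at least $1/2$. So the first assertion follows from Lemma \ref{lem:boost}.

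For the second, take $\alpha'\in(\alpha_*,\alpha_1)$, and let $Z'$ count the solutions at density $\alpha'$. Under $\mQ$, the variable $\frac1n\log(Z'/\mE Z')$ is at most $\alpha'\log(1/p)$, and its mean tends to $\cD(\alpha')>0$. Hence
\[
Z'\geq e^{n\cD(\alpha')/2}\,\mE Z'
\]
with $\mQ$-probability bounded away from zero. Under $\mQ$, the expected number of these solutions with $|\x^T\x^*|\leq\bd_2$ equals $\mE Z'\sum_{|q|\leq\bd_2}\Gamma(q)$, with $\Gamma$ evaluated at density $\alpha'$. By Lemma \ref{lem:pairs}, it is at most $(n+1)\mE Z'$.

Use Markov's inequality and the symmetry $\x\mapsto-\x$. With $\mQ$-probability bounded away from zero, at least $\mE Z'\geq e^{ns(\alpha')}$ solutions have $\x^T\x^*\geq\bd_2$. They remain solutions when only the first $m=\lfloor\alpha n\rfloor$ rows are kept, and those rows have the planted law at density $\alpha$. It follows that, at density $\alpha$,
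\[
\mP\big(M(\bd_2)\geq e^{ns(\alpha')}\big)\geq e^{-o(n)}.
\]
Apply Lemma \ref{lem:boost} and take $\alpha'$ close to $\alpha_*$.
\end{proof}

The next lemma will show that the largest cluster is nevertheless exponentially smaller than $\cS$.

\begin{lemma}\label{lem:small}
Let $0<\alpha<\alpha_*$. There is $c>0$ such that, for all large $n$,
\[
\mQ\Big(|\cC(\x^*,\bd_2)|\geq e^{n(s(\alpha)-c)}\Big)\leq e^{-cn}.
\]
\end{lemma}
\begin{proof}
Suppose not. Then the inequality fails along a subsequence with $c=c_n\to0$. We work along this subsequence. Fix $\alpha'\in(\alpha,\alpha_*)$ and put $\eta=(\alpha'-\alpha)\bd_2^4/48$.

By symmetry, the probability in the statement is unchanged by conditioning on $\x^*$. Given $\x^*$, the planted rows are i.i.d.\ with density at most $1/p$. Lemma \ref{lem:boost}, applied to the single set $\{\x:\x^T\x^*\geq\bd_2\}$, gives
\[
|\cC(\x^*,\bd_2)|\geq e^{n(s(\alpha)-\eta)}\qquad\mbox{whp under }\mQ.
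\]
Also $\mP(Z>e^{n(s(\alpha)+\eta)})\leq e^{-\eta n}/p$. By (\ref{eq:kl}), $Z\leq e^{n(s(\alpha)+\eta)}$ whp under $\mQ$.

Draw a list of $\lceil e^{3\eta n}\rceil$ independent uniform elements of $\cS$, the list being empty if $\cS$ is. Under $\mQ$, it contains an element of $\cC(\x^*,\bd_2)$ whp. Add $\ell=\lfloor\alpha'n\rfloor-m$ further rows. Let $\cE$ be the event that some $\x$ in the list satisfies
\[
\frac1\ell\sum_{j=m+1}^{m+\ell}(\g_j^T\x)^2\geq1+\bd_2^2.
\]

Under $\mQ$, the new rows are independent of the list given $\x^*$. If $q=\x^T\x^*\geq\bd_2$, the summands have bounded variance and mean
\[
1+q^2\big(\mE[g^2\mid g\in U]-1\big)\geq1+2\bd_2^2.
\]
Chebyshev's inequality, applied to the first such $\x$ in the list, gives $\mQ(\cE)\to1$. Under $\mP$, the new rows are independent of the list, and (\ref{eq:chi}) gives
\[
\mP(\cE)\leq\lceil e^{3\eta n}\rceil\,e^{-\ell\bd_2^4/8}=O(e^{-3\eta n}).
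\]
By (\ref{eq:kl}), $\cD(\alpha')>0$. This contradicts $\alpha'<\alpha_*$.
\end{proof}

We can now state and prove the second result.

\begin{theorem}\label{thm:two}
There are absolute constants $c_0>0$ and $\kappa_0$ such that the following holds for the perceptron (\ref{eq:model2}) with $\kappa\geq\kappa_0$. Let $\bd_2=10^{-4}\kappa^{-2}$.
\begin{enumerate}
\item[(i)] There is $\alpha_*\in[\kappa^{-4}/16,\ 4\cdot10^5\kappa^{-4}]$ such that, for every $\bd_1\in(0,\bd_2)$, the LE breaks down on $[\bd_1,\bd_2]$ at every density $\alpha$ with
\[
\alpha_*-\frac{\bd_1^4}{32\kappa^2}<\alpha<\alpha_*.
\]
\item[(ii)] A polynomial time algorithm finds a solution whp at every density $\alpha\leq c_0/(1+\kappa^2)$.
\end{enumerate}
For $\alpha\geq2\kappa^{-2}$, whp there are no solutions.
\end{theorem}
\begin{proof}
Take $\alpha_*$ as in Lemma \ref{lem:star}, and let $T$ be a cap attaining $M(\bd_1)$. Since $\log(1/p)\leq\kappa^2$, we have $s(\alpha)-s(\alpha_*)<\bd_1^4/32$. By Lemma \ref{lem:large}, there is $\eta>0$ such that whp
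\begin{equation}\label{eq:T}
|T|\geq M(\bd_2)\geq\exp\big(n(s(\alpha)-\bd_1^4/32+\eta)\big).
\end{equation}

The barycenter of $T$ has inner product at least $\bd_1$ with a unit vector. So the mean overlap over $T\times T$ is at least $\bd_1^2$. As overlaps are at most one, at least a fraction $\bd_1^2/2$ of these pairs have overlap at least $\bd_1^2/2$. By Lemma \ref{lem:pairs} and Markov's inequality, whp the number of all pairs of solutions with overlap in $[\bd_1^2/2,\bd_2]$ is at most
\[
n^2(\mE Z)^2e^{-n\bd_1^4/16}.
\]
By (\ref{eq:T}), this is $o(|T|^2)$. Put $\beta=\bd_1^2/8$. Whp, at least a fraction $2\beta$ of the pairs in $T\times T$ thus have overlap at least $\bd_2$, and so
\begin{equation}\label{eq:many}
\mbox{at least $\beta|T|$ points $\x\in T$ satisfy }|\cC(\x,\bd_2)|\geq\beta|T|.
\end{equation}
In particular, $M(\bd_2)\geq\beta M(\bd_1)$.

Let $c$ be the constant of Lemma \ref{lem:small}. By (\ref{eq:plant}) and Markov's inequality, whp at most $ne^{n(s(\alpha)-c)}$ solutions $\x$ have $|\cC(\x,\bd_2)|\geq e^{n(s(\alpha)-c)}$. Together with (\ref{eq:many}), this forces
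\[
|T|\leq e^{n(s(\alpha)-c/2)}.
\]
Lemma \ref{lem:large} gives $Z\geq e^{n(s(\alpha)-c/4)}$ whp. With (\ref{eq:T}), these bounds verify (\ref{eq:suff}) and prove (i).

For (ii), apply Lemma \ref{lem:alg} with $\vt=-\kappa\1$. Its output satisfies $G\x\geq\kappa\1$ and is therefore a solution. The last assertion follows from $s(2\kappa^{-2})<0$.
\end{proof}

\section{Conclusion}

We have shown that a breakdown of the worst case LE does not by itself imply algorithmic hardness. It can occur at an arbitrarily small fraction of a density that is handled in polynomial time. This happens with half-space constraints once the weights have two magnitudes. It also happens on the standard cube once the constraint is allowed to be a symmetric union of three intervals. In both examples the algorithm reaches a constant fraction of the capacity.

In both proofs, the large cap at the upper end of the flat piece is centered at a solution. Hence (\ref{eq:suff}) also holds when references are required to be solutions, as they are in \cite{Bald15}.

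It remains open whether a breakdown can occur below $\alpha_{alg}$ for the ABP on the standard cube, at any threshold. By Theorems \ref{thm:one} and \ref{thm:two}, an argument excluding this would have to use both the form of the constraints and the equality of the weight magnitudes.

\end{document}
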